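# Separating Tissue Uncertainty from Geometric Variability: Conditions for the Nonparametric Identifiability of Probabilistic Atlases

Claude

*Autonomous unpublished manuscript*

A probabilistic atlas describes a population by tissue probability maps and by the covariance of a Gaussian deformation. Both blur the average image, and a single image does not determine its own deformation. We show that the law of the unregistered, unsegmented images nevertheless separates the two, with no parametric form assumed for either. The result holds in every dimension $d\ge2$, for twice continuously differentiable, nondegenerate Gaussian deformations. The tissue maps must tend to a known background and have a *core*, a condition met by all nonconstant continuous maps and by many discontinuous ones. They are then determined up to an affine map. If they have no affine symmetry, the maps and the entire covariance function are determined exactly. Among analytic covariances, finitely many symmetries are allowed. The proof rests on a rigidity theorem for non-injective functions of Gaussian fields, obtained by large deviations. We deduce consistency results on compact parameter sets, and show that identifiability can fail if the deformations are only assumed to be centered.

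**Keywords:** Probabilistic atlas, geometric variability, identifiability, deformable template, Gaussian random field, large deviations

## 1. Introduction

A probabilistic brain atlas is meant to report two different things. The tissue maps say how uncertain the tissue is at a given anatomical position. The covariance of the deformations says how this position moves between subjects. These effects are easily confused, since a soft boundary that hardly moves and a sharp boundary that moves a lot can give similar averages. There is also a geometric ambiguity. An image does not change when a tissue slides along its own boundary or moves inside a homogeneous region, so even a noiseless image and a known template do not determine the deformation.

Xu, Thirion and Allassonnière [1] combine Gaussian deformable templates [2, 3] with the tissue model of [4]. They learn the probability maps and an unrestricted deformation covariance from images that are neither registered nor segmented. Interpreting these two outputs separately presupposes that the images determine each of them. The consistency theorem of [1] concerns the set of parameters that best fit the law of the data, and leaves open whether this set is a single atlas.

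Several works address parts of this question. In [3], the estimator of a gray level atlas is shown to be consistent, again with respect to a set of best-fitting parameters. In [5], Fréchet means are shown to be consistent under identifiability assumptions, which are verified for shifted curves. In [6], templates and warps are identified nonparametrically when the warps have mean identity. However, the argument is one-dimensional, and Section 5 shows that the conclusion fails for images. In [7], a hierarchical model for functional MRI is shown to be identifiable, but it is parametric and its deformations have a spherical covariance. Unknown functions of latent Gaussian variables also arise in nonlinear independent component analysis. In [8] the function is injective, and in [9] it is piecewise affine and weakly injective. Tissue maps are far from injective: they may send three coordinates to one number, or take finitely many values.

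In this paper, we prove that the atlas is identifiable when both the template and the covariance function are infinite-dimensional unknowns. We assume that the Gaussian field is smooth and nondegenerate, and that the template has a known background, a core and no affine symmetry. Finite symmetry groups are allowed for analytic fields, which include those of [1]. The conclusion covers the sliding and interior motions that no individual image shows.

The idea is to look at very large deformations. These compress the whole template into a tiny region, on which the deformation is almost affine. The image then contains a miniature of the template, and any competing model must produce the same miniatures with the same probabilities. Their shape gives the template up to an affine map. The leading exponential order of their probabilities gives the covariance, and the next order gives the mean deformation, which removes the affine map. The use of tails to prove identifiability goes back to finite mixtures [10]. The shape of a Gaussian field conditioned on a large value is classical [11], and local affine approximation is used in [12] to estimate a deformation of a random texture. To our knowledge, their combination below is new.

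Section 2 describes the model and Section 3 states the identifiability results. Section 4 treats estimation and Section 5 gives counterexamples. The longer proofs are in the appendices.

## 2. The Observation Model

### 2.1. Statistical Model

Let $d\ge2$ and let $D\subset\mathbb R^d$ be bounded, open and connected. There are $K\ge2$ tissue classes. The template $P=(P_1,\dots,P_K)$ is a Borel map from $\mathbb R^d$ to the probability simplex. On a finite set of voxels $\Lambda\subset D$, an image is generated as in [1]:

$$
\begin{cases}
z \text{ is a centered Gaussian field with } C(x,x')=\mathbb E\,z(x)z(x')^T,\\
\mathbb P(c^x=k\mid z)=P_k(x-z(x)),\\
y^x\mid c^x=k\ \sim\ \mathcal N(\mu_k,\sigma_k^2).
\end{cases}\tag{2.1}
$$

Given $z$, the labels are independent. Given the labels, the gray levels are independent of each other and of $z$. Only $(y^x)_{x\in\Lambda}$ is observed.

### 2.2. Deformations

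We write $\nabla$ for the Jacobian matrix.

**Definition 1** *A Gaussian process $U:D\to\mathbb R^d$ is **regular** if its paths are $C^2$ and if, for any three distinct points, the vector $(U(x_i),\nabla U(x_i))_{i\le3}$ has a nonsingular covariance. It is **analytic** if its mean and covariance functions are real analytic.*

A stationary field with $C^2$ paths is regular if its spectral density is positive definite on an open set. Indeed, a linear combination of values and derivatives with zero variance would give a nonzero exponential polynomial vanishing on that set. Adding a $C^2$ mean or an independent $C^2$ Gaussian field preserves regularity.

In [1], $z(x)=\sum_gK_g(x,x_g)\beta_g$, where $K_g$ is a Gaussian kernel and $\beta\sim\mathcal N(0,\Gamma_g)$ with $\Gamma_g$ positive definite. This field is analytic. It is regular if the control points contain an equispaced grid with six points per axis, as they do in the brain experiments of [1]. The kernels then span, up to a common positive factor, all polynomials of degree at most five in variables $e^{ax_1},\dots,e^{ax_d}$ with $a>0$. Such polynomials interpolate arbitrary values and gradients at three points. For the first point, take $l_2^2l_3^2$ times an affine function, where $l_j$ is affine in these variables and vanishes at point $j$ but not at point $1$.

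### 2.3. Templates and parameters

**Definition 2** *A **pattern** is a bounded Borel map $g:\mathbb R^d\to\mathbb R^p$ tending to $0$ at infinity. It has a **core** if there are a Borel set $B\subset\mathbb R^p$ and $\delta,r>0$ such that $g^{-1}(B)$ has positive Lebesgue measure and*

$$
|g(u)|>\delta\quad\text{whenever}\quad \operatorname{dist}(u,g^{-1}(B))<r .
$$

*We denote by $\operatorname{Sym}(g)$ the group of invertible affine maps $T$ with $g\circ T=g$ almost everywhere.*

Fix a probability vector $b$, the composition of the background. We assume that $P-b$ is a pattern, and say that $P$ has a core if $P-b$ does. In words, some tissue compositions occur only away from the background. This holds for:

- every nonconstant continuous template, by uniform continuity, with $B=\{|v|>2\delta\}$ and $\delta$ small;
- every sharp segmentation in which one tissue lies at positive distance from the background;
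- every template that is constant on finitely many Voronoi cells and has a value carried only by cells that touch no cell of value $b$.

It fails for a sharp template with only two classes.

The parameter space $\Theta$ consists of all $\theta=((\mu_k,\sigma_k)_k,P,C)$ such that $P-b$ is a pattern, no $P_k$ vanishes almost everywhere, $z$ is regular, and the pairs $(\mu_k,\sigma_k)\in\mathbb R\times(0,\infty)$ are strictly increasing in lexicographic order. Templates that agree almost everywhere are identified.

By the *parametric model* we mean the part of $\Theta$ described in [1]. The field $z$ is the kernel expansion above, with at least six control points per axis, and $P$ takes a value $\alpha^l$ on the Voronoi cell of each of finitely many fixed points. Our background assumption means that the unbounded cells carry the value $b$. Every nonconstant template of this kind has a finite symmetry group, because a symmetry permutes the vertices of the convex hull of the support of $P-b$.

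## 3. Identifiability

### 3.1. Rigidity of functions of a Gaussian field

The main result allows arbitrary means and arbitrary output dimension, including $p=1$.

**Theorem 1 (Rigidity)** *Let $f,g$ be patterns, and assume that $g$ has a core. Let $U,V:D\to\mathbb R^d$ be regular Gaussian processes such that $f\circ U$ and $g\circ V$ have the same law in $L^2(D;\mathbb R^p)$.*

1. *There is an invertible affine map $T$ such that $f=g\circ T$ almost everywhere.*
2. *Assume that $\operatorname{Sym}(g)$ is trivial, or that it is finite and $U,V$ are analytic. Then $T$ can be chosen so that, in addition, $V$ has the law of $T\circ U$.*

The proof is in Appendix A. Conversely, any affine change of coordinates leaves the observed law unchanged, so part 2 describes the ambiguity exactly.

### 3.2. Identifiability of the atlas

**Theorem 2 (Identifiability)** *Let $\theta,\theta'\in\Theta$ give the same law to the gray levels on every finite subset of $D$, and assume that $P$ has a core. Then $(\mu_k',\sigma_k')=(\mu_k,\sigma_k)$ for all $k$, and $P'=P\circ T$ for an invertible affine map $T$. If moreover $\operatorname{Sym}(P-b)$ is trivial, or is finite and $C,C'$ are analytic, then*

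$$P'=P\quad\text{and}\quad C'=C .$$

**Proof** Put $V(x)=x-z(x)$ and $U(x)=x-z'(x)$. The gray level at $x$ is a Gaussian mixture with positive weights $\mathbb EP_k(V(x))$. Distinct Gaussian densities are linearly independent [10], so the ordered pairs $(\mu_k,\sigma_k)$ agree. Their tensor products are also linearly independent. Hence, for distinct points $x_j$ and any labels $k_j$,

$$
\mathbb E\prod_jP_{k_j}(V(x_j))=\mathbb E\prod_jP'_{k_j}(U(x_j)).
$$

By Fubini's theorem, the bounded variables $\int_D\psi\cdot P(V)$ and $\int_D\psi\cdot P'(U)$ have the same moments for every $\psi\in L^2$. Thus $P\circ V$ and $P'\circ U$ have the same law, and Theorem 1 applies with $g=P-b$ and $f=P'-b$. In its second part, taking means gives $Tx=x$ on $D$. So $T$ is the identity. ∎

**Remark 1** *Only the true template needs a core. The window $D$ may be arbitrarily small, and the template is still determined on all of $\mathbb R^d$.*

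**Remark 2** *The same argument applies to gray level models $y^x=I(x-z(x))+\varepsilon_x$ with independent centered noise, as in [3]. Products over distinct voxels give the moments of $I(x-z(x))$, and every nonzero continuous $I$ vanishing at infinity has a core.*

## 4. Estimation

Equip $\Theta$ with a metric $\rho$ for the following convergence: ordinary for $(\mu_k,\sigma_k)$, in $L^1_{\rm loc}$ for $P$, and locally uniform for $C$. Let $\Theta_0\subset\Theta$ be compact. Given $n$ independent images on $\Lambda$ with parameter $\theta\in\Theta_0$, let $\hat\theta_n$ maximize

$$
\sum_{i=1}^n\log q_\Lambda(y_i\mid\theta')+\pi(\theta')
$$

over $\theta'\in\Theta_0$. Here $q_\Lambda$ is the observed likelihood and $\pi$ is any continuous function. Taking for $\pi$ the log prior of [1] gives its maximum a posteriori estimator, restricted to $\Theta_0$. The mesh of $\Lambda$ is $\sup_{x\in D}\operatorname{dist}(x,\Lambda)$.

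**Theorem 3 (Consistency)** *Assume that the true template has a core. Assume also that its symmetry group is trivial, or that it is finite and all covariances in $\Theta_0$ are analytic.*

1. *For every $\varepsilon>0$ there is $\eta>0$ such that, on every grid of mesh less than $\eta$, $\limsup_n\rho(\hat\theta_n,\theta)\le\varepsilon$ almost surely.*
2. *Let $\Theta_0$ be a compact semialgebraic subset of the parametric model, and let $\Lambda_1\subset\Lambda_2\subset\cdots$ have dense union. There is $j_0$, depending on $\theta$ and $\Theta_0$, such that $\hat\theta_n\to\theta$ almost surely on each fixed grid $\Lambda_j$ with $j\ge j_0$. On these grids, a least squares fit of suitable finitely many bounded statistics has error $O_{\mathbb P}(n^{-\kappa})$ for some $\kappa>0$.*

The proof is in Appendix B. In part 2 the symmetry assumption holds automatically, by Section 2.

**Remark 3** *The joint law of labels and gray levels on any finite grid is continuous in $\theta$ for the total variation distance (Appendix B). In part 2, the voxelwise posterior mode computed from $\hat\theta_n$ therefore has a segmentation error tending to the Bayes error. This includes new images acquired on a finer grid than the training images.*

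## 5. Examples of Non-Identifiability

### 5.1. Centered deformations that are not Gaussian

Let $P$ be radial on the unit ball and arbitrary elsewhere. Write $u=(u',u'')\in\mathbb R^2\times\mathbb R^{d-2}$. Let $a$ be smooth, compactly supported in $(0,1)$ and small in $C^1$. Let $s_\pm$ rotate $u'$ by the angle $\pm a(|u|)$, and put

$$
\chi(u)=\big(u'/\cos a(|u|),\,u''\big).
$$

These maps are diffeomorphisms, $P\circ s_\pm=P$, and $\frac12(\chi\circ s_++\chi\circ s_-)$ is the identity.

Take any random map $U$ with mean identity, and put $V=\chi\circ s_\pm\circ U$ with an independent fair sign. Then $V$ has mean identity and

$$
(P\circ\chi^{-1})\circ V=P\circ U .
$$

Moreover $V$ is a diffeomorphism whenever $U$ is. Yet $\chi$ moves every spherical interface at a radius where $a\ne0$. Centering alone therefore does not determine the template when $d\ge2$.

### 5.2. Continuous symmetries

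Let $d=3$, let $0\notin D$, and let $P$ be radial. Let $O(x)$ be the quarter turn about the axis through $0$ and $x$. If $U$ is regular with mean identity, so is $x\mapsto O(x)U(x)$. The two maps give the same images and in general have different covariances. Some restriction on symmetries is thus necessary.

### 5.3. Voxelwise jitter

Adding an independent $\mathcal N(0,\Sigma_0)$ displacement at each voxel has the same effect as replacing $P$ by $P*\mathcal N(0,\Sigma_0)$. Without any continuity of the deformation, tissue uncertainty and geometric variability are therefore confounded. For $\Sigma_0$ positive definite the blurred template is continuous. If it has no affine symmetry, Theorem 2 still identifies it together with $C$, and only its decomposition into $P$ and $\Sigma_0$ is lost.

## 6. Conclusion and discussion

For smooth nondegenerate Gaussian deformations and an asymmetric template with a core and a known background, the tissue maps and the geometric variability are both determined by the law of the images. No finite parametrization is needed to separate them. Section 5.1 shows that the Gaussian assumption does real work, since it selects one template among many that centering would allow.

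The results have limits. The proof uses extremely rare deformations, so it relies on the Gaussian law in its tails and gives no nonparametric rate. The grid size and the exponent in Theorem 3 are not explicit, and that theorem concerns exact optimizers rather than the output of a stochastic algorithm. Templates without a core are not covered. Symmetric templates outside the hypotheses of Theorem 2 are identified only up to an affine map. Diffeomorphisms generated by Gaussian velocity fields would require a different argument.

## A. Proof of Theorem 1

### A.1. Two lemmas on patterns

Here $u_n,v_n$ are $C^1$ maps defined on balls that exhaust $\mathbb R^d$. Convergence is in $C^1_{\rm loc}$, and identities are required on each fixed ball for $n$ large.

We use the following standard fact. If $u_n\to u$ with $u$ affine and invertible, then on each ball $u_n$ is eventually a diffeomorphism, and the inverses converge in $C^1$ on compact subsets of the limiting image. Consequently $f\circ u_n\to f\circ u$ in $L^1_{\rm loc}$ for every bounded Borel $f$, as one sees by approximating $f$ in $L^1_{\rm loc}$ by continuous functions.

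**Lemma 1** *Let $f,g$ be patterns. Assume that $g$ has a core with data $B,\delta,r$, and that $f^{-1}(B)$ has positive measure. Suppose that $f\circ u_n=g\circ v_n$ a.e., that $u_n\to u$ with $u$ affine and invertible, and that $\nabla v_n$ converges locally uniformly to a constant matrix. Then a subsequence of $v_n$ converges to an invertible affine map $v$, and $f\circ u=g\circ v$ a.e.*

In this lemma and below we take $B\subset\{|w|>\delta\}$, which does not change $g^{-1}(B)$.

**Proof** The sets $f^{-1}(B)$ and $g^{-1}(B)$ are bounded. Choose an open ball $O$ such that $u(O)$ contains the closure of $f^{-1}(B)$. For large $n$, the set $O_n=\{t\in O:f(u_n(t))\in B\}$ has positive measure. For almost all $t\in O_n$ we have $v_n(t)\in g^{-1}(B)$. Hence $v_n(0)$ is bounded, and a subsequence of $v_n$ converges to an affine map $v$.

Suppose that $\nabla v\,e=0$ for some $e\neq0$. Lengthening $e$, we may assume that $|f\circ u_n|<\delta$ on $O+e$ for large $n$. Choose $t_n\in O_n$ such that $f\circ u_n=g\circ v_n$ holds at both $t_n$ and $t_n+e$. Then

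$$
v_n(t_n)\in g^{-1}(B),\qquad |g(v_n(t_n+e))|<\delta,\qquad v_n(t_n+e)-v_n(t_n)\to0 .
$$

This contradicts the core condition. So $v$ is invertible, and we may pass to the limit in $L^1_{\rm loc}$. ∎

**Lemma 2** *Let $\operatorname{Sym}(f)$ be finite. Suppose that $u_n$ and $v_n$ tend to the same invertible affine map $u$, and that $f\circ u_n=f\circ v_n$ a.e. If $v_n-u_n=w_n+o(\varepsilon_n)$ in $C^1_{\rm loc}$, with $w_n$ affine and $\varepsilon_n\to0$, then $w_n=o(\varepsilon_n)$.*

**Proof** Otherwise, along a subsequence, $\eta_n=\|w_n\|\ge c\varepsilon_n$ with $c>0$, and $(v_n-u_n)/\eta_n$ tends to a nonzero affine map $w$. Put $\varphi_n=u_n\circ v_n^{-1}$. Then $f\circ\varphi_n=f$ a.e., and $(\mathrm{id}-\varphi_n)/\eta_n\to Y=w\circ u^{-1}$ in $C^1_{\rm loc}$. For a test function $\psi$, a change of variables gives

$$
\int f\psi=\int f\,(\psi\circ\varphi_n)\det\nabla\varphi_n .
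$$

Subtracting and dividing by $\eta_n\to0$, we get $\int f\operatorname{div}(\psi Y)=0$. Thus $Y\cdot\nabla f=0$ in the sense of distributions, and $f$ is invariant under the flow of $Y$. This flow is an infinite group of affine maps, a contradiction. ∎

### A.2. Recovering a covariance from conditional Jacobians

Let $U$ be regular, with mean $m$ and covariance $C$, and put $Z=U-m$. Primes denote the corresponding objects for $V$. By Fernique's theorem, $m$ is $C^2$ and $Z$ is $C^2$ in mean square. The Cameron–Martin space of $U$ consists of the functions $h(y)=\mathbb E[Z(y)\xi]$, with $\xi$ in the closed linear span of the coordinates of $Z$ and $\|h\|^2=\mathbb E\xi^2$.

Let $X=(x_1,\dots,x_s)$ consist of $s\le3$ distinct points. For each $s$, these configurations form a connected open set, because the diagonals of $D^s$ have codimension $d\ge2$. Write

$$
\mathbb E[\nabla Z(X)\mid Z(X)]=R_XZ(X),\qquad N_X\varphi=\nabla\varphi(X)-R_X\varphi(X),\qquad S_X=\operatorname{Var}(N_XZ).
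$$

The matrix $S_X$ is positive definite. For a tuple of $d\times d$ matrices $A=(A_1,\dots,A_s)$, define

$$
\ell_{X,A}(\varphi)=\langle S_X^{-1}A,N_X\varphi\rangle,\qquad h_{X,A}(y)=\mathbb E[Z(y)\ell_{X,A}(Z)],\qquad Q_X(A)=\langle A,S_X^{-1}A\rangle .
$$

Then

$$
h_{X,A}(X)=0,\qquad\nabla h_{X,A}(X)=A,\qquad\|h_{X,A}\|^2=\operatorname{Var}\ell_{X,A}(Z)=Q_X(A).\tag{A.1}
$$

Since $\langle h_{X,A},\varphi\rangle=\ell_{X,A}(\varphi)$ in the Cameron–Martin space, $h_{X,A}$ is the unique element of least norm with these values and Jacobians. The same holds if $U$ is restricted to a neighborhood of $X$.

Let now $s\le2$ and $y\notin X$, and put $F_yA=h_{X,A}(y)$. Gaussian regression gives

$$
Z(y)=\Phi Z(X)+F_yN_XZ+\zeta .
$$

The three terms are independent, and $W=\operatorname{Var}\zeta$ is positive definite. Put

$$
\Omega=\operatorname{Var}(Z(y)\mid Z(X))=F_yS_XF_y^T+W,\qquad J=S_XF_y^T\Omega^{-1}.
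$$

Conditioning also on $Z(y)$ shows that the components of $N_{(X,y)}\varphi$ at the points of $X$ are

$$
N_X\varphi-J\big(\varphi(y)-\Phi\varphi(X)\big).\tag{A.2}
$$

To impose the further constraint $\varphi(y)=0$ on $h_{X,A}$, one must add a function with zero values and Jacobians on $X$ and value $-F_yA$ at $y$. Such a function is orthogonal to $h_{X,A}$. Hence

$$
\min_{A_*}Q_{(X,y)}(A,A_*)=Q_X(A)+\langle F_yA,W^{-1}F_yA\rangle .\tag{A.3}
$$

When $F_yA=0$, the unique minimizer is $A_*=\nabla h_{X,A}(y)$.

Finally, let $y=x_i+\tau e$ with $|e|=1$ and $\tau\downarrow0$. Then $\tau^{-1}F_yA\to A_ie$ and $\nabla h_{X,A}(y)\to A_i$, uniformly in $e$ and $|A|\le1$, and locally uniformly in $X$. The map $A\mapsto A_ie$ is onto, so

$$
\ker F_y\longrightarrow\{A:A_ie=0\}.\tag{A.4}
$$

Since $d\ge2$, the columns of the matrices $A_i$ with $A_ie=0$ span $\mathbb R^d$. By compactness of the sphere, all $y\notin X$ close enough to a point of $X$, locally uniformly in $X$, therefore satisfy:

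**(G)** $F_y$ is onto, and the vectors $\partial_jF_yA$, for $A\in\ker F_y$ and $j\le d$, span $\mathbb R^d$.

Under (G), $J$ is injective. Call $(x,y)$ a *close pair* if (G) holds for $y$ relative to $x$ and for $x$ relative to $y$. Every point belongs to a close pair.

**Lemma 3** *Let $s\in\{2,3\}$ and $\varphi\in C^1(D;\mathbb R^d)$. If $N_X\varphi=0$ for all $X$ of size $s$, then $\varphi=0$.*

**Proof** Let $X$ have size $s-1$. By (A.2), $S_X^{-1}N_X\varphi$ is orthogonal to $\ker F_y$ for every $y\notin X$. By (A.4), it is orthogonal to $\{A:A_1e=0\}$ for every $e$. These subspaces span the whole space, so $N_X\varphi=0$. The hypothesis therefore holds for sizes $1$ and $2$.

For a close pair, (A.2) now gives $\varphi(y)=\Phi\varphi(x)$, and the corresponding identity with $x,y$ exchanged. The block row at $y$ of the precision matrix of $(Z(x),Z(y))$ is $\Omega^{-1}(-\Phi,I)$, and likewise at $x$. This invertible matrix thus annihilates $(\varphi(x),\varphi(y))$. ∎

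**Lemma 4** *Let $s\in\{1,2\}$ and let $L_1,\dots,L_{s+1}$ be invertible matrices. Suppose that $Q'_X((L_iA_i)_i)=Q_X(A)$ for all $A$ and all $X$ of sizes $s$ and $s+1$. Then $L_1=\dots=L_{s+1}$. If these matrices are the identity, then for $X$ of size $s$ we have $R'_X=R_X$, and also $F'_y=F_y$ and $W'=W$ wherever (G) holds.*

**Proof** Fix $X$ of size $s$ and write $\mathbf LA=(L_iA_i)_{i\le s}$. By (A.3), $F'_y\mathbf L$ and $F_y$ have the same kernel. For $A$ in this kernel, uniqueness of the minimizer gives

$$
\partial_jF'_y\mathbf LA=L_{s+1}\,\partial_jF_yA .
$$

Near a point satisfying (G), we can write $F'_y\mathbf L=\Psi(y)F_y$ with $\Psi$ of class $C^1$. Differentiate this identity and apply it to $A\in\ker F_y$. By (G), $\Psi(y)=L_{s+1}$. Thus $h'_{X,\mathbf LA}=L_{s+1}h_{X,A}$ near $X$, and the Jacobians at $x_i$ give $L_i=L_{s+1}$.

Suppose that all $L_i=I$. Then $F'_y=F_y$ under (G), and (A.3) gives $W'=W$.

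It remains to recover $R_X$. Fix $A$ and move $x_i$ with velocity $e$. Let $\dot\xi$ be the mean square derivative of $\xi=\ell_{X,A}(Z)$, and put $\varphi(y)=\mathbb E[Z(y)\dot\xi]$. Differentiating the first two identities of (A.1) gives

$$
\varphi(x_i)=-A_ie,\qquad \nabla\varphi(x_i)=-\partial_e\nabla h_{X,A}(x_i).
$$

At the other point of $X$, if any, $\varphi$ and $\nabla\varphi$ vanish. Therefore

$$
\tfrac12\dot Q_X(A)=\mathbb E[\xi\dot\xi]=\ell_{X,A}(\varphi)
=\big\langle(R_X^TS_X^{-1}A)_i,A_ie\big\rangle-\big\langle(S_X^{-1}A)_i,\partial_e\nabla h_{X,A}(x_i)\big\rangle .
$$

The left side and the last term are the same for $U$ and $V$. Hence so is $R_X^TS_X^{-1}A$ whenever all $A_i$ are invertible. By density, $R'_X=R_X$. ∎

**Lemma 5** *If $Q'_X=Q_X$ for all $X$ of sizes $1$, $2$ and $3$, then $C'=C$. If $U$ and $V$ are analytic, sizes $2$ and $3$ suffice.*

**Proof** By Lemma 4, $R'_X=R_X$ for sizes $1$ and $2$. For a close pair $(x,y)$, the matrices $F_y$, $W$ and $S_x$ agree, hence so do $\Omega$ and $J$. The coefficient of $\varphi(x)$ in (A.2) is $-R_x+J\Phi$, so $\Phi$ agrees too. Exchanging $x$ and $y$, we see that the precision matrices at this pair coincide.

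Move this pair along a smooth path $X(t)$ of pairs of distinct points. The regression of $\frac d{dt}Z(X(t))$ on $Z(X(t))$ is given by a continuous matrix $\Xi(t)$ that depends only on $R_{X(t)}$ and the velocity of the path. So $\Sigma(t)=\operatorname{Var}Z(X(t))$ solves

$$
\dot\Sigma=\Xi\Sigma+\Sigma\Xi^T .
$$

The covariance for $V$ solves the same linear equation with the same initial value. Connectedness and continuity give $C'=C$.

In the analytic case, Lemma 4 gives $\ell'_{X,A}=\ell_{X,A}$ for pairs $X$. It also gives $h'_{X,A}=h_{X,A}$ near $X$, hence on $D$. For $\varphi=(C-C')(\cdot,y)v$ we obtain

$$
\ell_{X,A}(\varphi)=v\cdot\big(h_{X,A}(y)-h'_{X,A}(y)\big)=0 ,
$$

and Lemma 3 gives $\varphi=0$. ∎

### A.3. Miniatures and proof of the first assertion

Assume the hypotheses of Theorem 1. Both $U(x)$ and $V(x)$ have positive densities. Comparing the expected volume of the set on which the image takes values in $B$ shows that $f^{-1}(B)$ has positive measure.

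Draw an image from the common law, and then draw $U$ and $V$ from their conditional laws given this image. All spaces involved are Polish, so this defines a coupling under which, almost surely, $f\circ U=g\circ V$ a.e. on $D$.

We use the Gaussian large deviation bound [13, Section 4.9]. For a centered Gaussian element $Z'$ of a separable Banach space, the closed balls of the Cameron–Martin space are compact, and for every closed set $\mathcal F$,

$$
\limsup_{\lambda\to\infty}\lambda^{-2}\log\mathbb P(Z'/\lambda\in\mathcal F)\le-\tfrac12\inf_{h\in\mathcal F}\|h\|^2 .\tag{A.5}
$$

The norm is taken to be infinite outside the Cameron–Martin space.

Fix $X$ of size at most $3$, and $A$ with invertible blocks. Write $h,\ell,Q$ for $h_{X,A},\ell_{X,A},Q_X(A)$. Let $O\subset D$ be a union of disjoint closed balls centered at the $x_i$. Let $\mathcal L$ be a finite, possibly empty, family of continuous linear functionals $\tilde\ell$ on $C^2(O)$ with $\operatorname{Var}\tilde\ell(V)=Q$.

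**Lemma 6** *There are $\lambda_n\to\infty$, realizations $(U_n,V_n)$ of the coupling, and invertible affine maps $T_i$ with linear parts $L_i$, such that:*

*(a) $U_n/\lambda_n\to h$ and $V_n/\lambda_n\to h^*$ in $C^2(O)$, for some $h^*$;*

*(b) $\ell(U_n-m)\ge\lambda_nQ$, and $\tilde\ell(V_n-m')\le\lambda_nQ+o(1)$ for all $\tilde\ell\in\mathcal L$;*

*(c) $U_n(x_i+\cdot/\lambda_n)$ tends to an invertible affine map $u_i$, $V_n(x_i+\cdot/\lambda_n)$ tends to $T_i\circ u_i$, and $f=g\circ T_i$ a.e.;*

*(d) $Q'_X(\mathbf LA)\le Q$, where $\mathbf LA=(L_iA_i)_i$, and in case of equality $h^*=h'_{X,\mathbf LA}$ on $O$.*

**Proof** Put $\xi=\ell(Z)/Q$. Then $Z=\xi h+Z_0$ with $Z_0$ independent of $\xi$. The event $\mathcal E_\lambda=\{\xi\ge\lambda\}$ satisfies $\log\mathbb P(\mathcal E_\lambda)\sim-\lambda^2Q/2$. Conditionally on $\mathcal E_\lambda$, we have $U/\lambda\to h$ in probability in $C^2(O)$. The law of $U(X)$ is unchanged by this conditioning, because $h(X)=0$.

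Let $\mathcal K$ be the ball of radius $\sqrt Q$ in the Cameron–Martin space of $V|_O$. By compactness, the infimum of $\|\cdot\|^2$ over the points at $C^2$ distance at least $\varepsilon$ from $\mathcal K$ exceeds $Q$. By (A.5) and the one-dimensional Gaussian tail formula, for each $\varepsilon>0$ the events

$$
\{\operatorname{dist}((V-m')/\lambda,\mathcal K)\ge\varepsilon\}\quad\text{and}\quad\{\tilde\ell(V-m')>\lambda Q+\varepsilon\}
$$

have probability $o(\mathbb P(\mathcal E_\lambda))$. Their conditional probabilities given $\mathcal E_\lambda$ therefore tend to zero, whatever the coupling.

Choose $c$ with $\mathbb P(|U(X)|\le c)\ge1/2$. For $\varepsilon=1/n$ and $\lambda_n$ large enough, there is an outcome in $\mathcal E_{\lambda_n}$ that avoids the events above and satisfies

$$
|U(X)|\le c,\qquad\|U/\lambda_n-h\|_{C^2(O)}\le1/n,\qquad f\circ U=g\circ V\ \text{ a.e.}
$$

Along a subsequence, $U_n(X)$ converges and (a) and (b) hold, with $h^*\in\mathcal K$.

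The Jacobians of the two rescaled maps in (c) tend locally uniformly to $A_i$ and $\nabla h^*(x_i)$. Lemma 1 gives (c) along a further subsequence. In particular $V_n(x_i)$ is bounded, so $h^*(x_i)=0$, and $\nabla h^*(x_i)=L_iA_i$. Since $\|h^*\|^2\le Q$, the minimality property following (A.1) gives (d). ∎

Part (c) proves the first assertion of Theorem 1.

For the second, replace $V$ by $T_1^{-1}V$, and replace both patterns by $g\circ T_1$. This changes neither image law. From now on $f=g$, this pattern has a core, and $G=\operatorname{Sym}(f)$ is finite. The roles of $U$ and $V$ can be exchanged, and the maps $T_i$ in Lemma 6 belong to $G$.

### A.4. The mean

**Lemma 7** *Suppose that in Lemma 6 all $T_i$ equal one map $T$ with linear part $L$, that $h^*=Lh$, and that $\ell\circ L^{-1}\in\mathcal L$. Then $\ell(m)\le\ell(T^{-1}m')$.*

**Proof** The difference $\Delta_n=T^{-1}V_n-U_n$ is $o(\lambda_n)$ in $C^2(O)$. Taylor's formula gives, in $C^1_{\rm loc}$ with respect to $t$,

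$$
\Delta_n(x_i+t/\lambda_n)=\Delta_n(x_i)+\lambda_n^{-1}\nabla\Delta_n(x_i)\,t+o(\lambda_n^{-1}).
$$

The rescalings of $U_n$ and $T^{-1}V_n$ both tend to $u_i$, and their compositions with $f$ agree a.e. Lemma 2 with $\varepsilon_n=\lambda_n^{-1}$ gives $\Delta_n(x_i)\to0$ and $\nabla\Delta_n(x_i)\to0$. Thus $\ell(\Delta_n)\to0$. By Lemma 6(b),

$$
\ell(T^{-1}m')-\ell(m)\ge\ell(\Delta_n)-o(1),
$$

and the right side tends to zero. ∎

### A.5. Patterns without symmetry

Let $G$ be trivial. Lemma 6(d) gives $Q'_X(A)\le Q_X(A)$ when the blocks are invertible. By symmetry and continuity, $Q'_X=Q_X$ for all $X$ of size at most $3$. Lemma 5 gives $C'=C$.

Apply Lemma 6 again, now with $\mathcal L=\{\ell\}$. Equality holds in (d), so $h^*=h$. Lemma 7 gives $\ell_{X,A}(m'-m)\ge0$, and replacing $A$ by $-A$ gives equality. Hence $N_X(m'-m)=0$ for all $X$, and $m'=m$ by Lemma 3.

### A.6. Finite symmetry groups and analytic fields

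The group $G$ contains no nontrivial translation, so its elements are determined by their linear parts. Let $G^3$ act on triples $A$ through these linear parts. For $X$ of size $3$, Lemma 6(d), used in both directions, gives

$$
\min_{\gamma\in G^3}Q_X(\gamma A)=\min_{\gamma\in G^3}Q'_X(\gamma A).\tag{A.6}
$$

The finitely many functions $Q_X(\gamma A)$ and $Q'_X(\gamma A)$ are analytic in $(X,A)$ on a connected open set. Call $(X,A)$ *generic* if the blocks of $A$ are invertible and any two of these functions that agree at $(X,A)$ are identical. Almost every point is generic. By (A.6) at such a point, the set

$$
\mathcal G=\{\gamma\in G^3:\ Q'_X(\gamma A)=Q_X(A)\ \text{for all triples }X\text{ and all }A\}
$$

is nonempty.

*The covariance.* Let $\gamma\in\mathcal G$ have linear parts $L_1,L_2,L_3$. For a pair $X$ and $A\in\ker F_y$, (A.3) gives

$$
Q'_X(L_1A_1,L_2A_2)\le Q_X(A_1,A_2).
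$$

By (A.4), this holds whenever $A_1$ or $A_2$ is singular. Exchanging $U$ and $V$ gives equality for such $A$. A quadratic form in $(A_1,A_2)$ that vanishes whenever one block is singular is zero. Its pure parts vanish on taking the other block to be zero, and its mixed part vanishes because singular matrices span all matrices. So equality holds for all $A$.

Lemma 4 now shows that $\gamma=(T,T,T)$ for some $T\in G$, with linear part $L$. Lemma 5, applied to $U$ and $T^{-1}V$, gives $C'=LCL^T$.

*The mean.* Replacing $V$ by $T^{-1}V$, we may assume that $C'=C$. Let $G_0$ be the subgroup of $G$ whose linear parts satisfy $LCL^T=C$. By the previous step, every element of $\mathcal G$ is now of the form $(T,T,T)$ with $T\in G_0$.

Consider the generic points $(X,A)$ at which $Q_X(A)=\min_\gamma Q_X(\gamma A)$. They form a set of positive measure, since its translates under $G^3$ cover all generic points. At such a point, apply Lemma 6 with $\mathcal L=\{\ell\circ L^{-1}:T\in G_0\}$. The resulting triple $\gamma$ satisfies $Q_X(\gamma A)\le Q_X(A)$, hence equality. By genericity $\gamma\in\mathcal G$. So $\gamma=(T,T,T)$ with $T\in G_0$, and $h^*=h_{X,\gamma A}=Lh$. Lemma 7 yields

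$$
\ell(m)\le\max_{T\in G_0}\ell(Tm').
$$

For $T\in G_0$, the process $TU$ has the same covariance and the same image law as $U$. We may therefore replace $m$ by $Tm$, and we may also exchange $U$ and $V$. Hence

$$
\max_{T\in G_0}\ell_{X,A}(Tm)=\max_{T\in G_0}\ell_{X,A}(Tm')
$$

on a set of positive measure. For some $T,T'\in G_0$, the analytic function $(X,A)\mapsto\ell_{X,A}(Tm-T'm')$ thus vanishes on a set of positive measure, and so everywhere. Lemma 3 gives $m'=T'^{-1}Tm$. Therefore $V$ has the law of $T'^{-1}TU$, where $T'^{-1}T\in G$. This completes the proof of Theorem 1. ∎

## B. Proof of Theorem 3

### B.1. Continuity

The label probabilities $\mathbb E\prod_jP_{k_j}(x_j-z(x_j))$ are jointly continuous in $\theta$ and the points $x_j$. Indeed, along a convergent sequence the Gaussian vectors $(x_j-z(x_j))_j$ converge in law, and their $d$-dimensional marginal densities are bounded by one Gaussian function. We may therefore replace the templates by a fixed bounded continuous approximation of their limit, with an error that is uniformly small far enough along the sequence. The joint law of labels and gray levels is consequently continuous in total variation.

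### B.2. Fine grids

Let $\Theta_\Lambda\subset\Theta_0$ be the set of parameters that give the same gray level law as $\theta$ on $\Lambda$. Suppose that $\theta_j\in\Theta_{\Lambda_j}$ and that the mesh of $\Lambda_j$ tends to zero. By B.1, every limit point of $(\theta_j)$ gives the same law as $\theta$ on every finite subset of $D$. It equals $\theta$ by Theorem 2. By compactness, $\Theta_\Lambda$ lies within distance $\varepsilon$ of $\theta$ as soon as the mesh is small enough.

For fixed $\Lambda$, the likelihood is a finite Gaussian mixture, continuous in $\theta'$, with $|\log q_\Lambda(y\mid\theta')|\le c(1+|y|^2)$ on $\Theta_0$. The uniform law of large numbers applies [14, Example 19.8]. Almost surely, every limit point of $\hat\theta_n$ therefore maximizes $\mathbb E_\theta\log q_\Lambda(y\mid\cdot)$, and so belongs to $\Theta_\Lambda$. This proves the first assertion.

### B.3. The parametric model

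Enumerate the statistics $\cos\langle\omega,y\rangle$ and $\sin\langle\omega,y\rangle$, for rational $\omega$ supported in some $\Lambda_j$, and let $M_r(\theta')$ be their expectations. The label probabilities are polynomials in $\alpha$ whose coefficients are the $\mathcal N(0,\Gamma_g)$ measures of fixed sets. Hence each $M_r$ is analytic in $(\alpha,\Gamma_g,\mu,\sigma)$ on a neighborhood of $\Theta_0$. By B.1 and Theorem 2, $\theta$ is the only common zero in $\Theta_0$ of the functions $M_r-M_r(\theta)$.

The ring of germs of real analytic functions along a compact semianalytic set is Noetherian [15]. Finitely many of these functions therefore already have $\theta$ as their only common zero in $\Theta_0$. Collect the corresponding expectations in a vector $M$. They involve only one grid $\Lambda_{j_0}$, so $\Theta_{\Lambda_j}=\{\theta\}$ for $j\ge j_0$. By B.2, $\hat\theta_n\to\theta$ almost surely on these grids.

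Łojasiewicz's inequality [16, Theorem 6.4] states that if $a_1,a_2$ are continuous subanalytic functions on a compact subanalytic set and $a_1$ vanishes wherever $a_2$ does, then $|a_1|\le c|a_2|^{\nu}$ for some $c,\nu>0$. It gives

$$
|\theta'-\theta|\le c\,|M(\theta')-M(\theta)|^{\nu}\qquad(\theta'\in\Theta_0).
$$

Let $\hat M_n$ be the vector of empirical means, and let $\tilde\theta_n$ minimize $|M(\cdot)-\hat M_n|$ over $\Theta_0$. Then

$$
|M(\tilde\theta_n)-M(\theta)|\le2|\hat M_n-M(\theta)|=O_{\mathbb P}(n^{-1/2}),
$$

which gives the stated rate with $\kappa=\nu/2$. ∎
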